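\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\qed}{\hfill$\square$}

\title{Sublinearly Many Labeled Questions Suffice for Detection\\ under Known Resampling Paraphrases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reliability detectors for large language models (LLMs) are often trained on a few labeled questions, each expanded into many paraphrases and sampled responses. These responses are dependent, and the standard bounds count a question as one example. A detector class of complexity $d$ then calls for order $d$ questions. We determine what the extra responses are worth in the following model. A response is an arbitrary function of independent random seeds, a question keeps each seed with probability $\rho<1$, and its $R$ responses redraw the other seeds. The learner knows this process, and the label function is arbitrary. For fixed $\rho$ and fixed accuracy, $(d^{\rho}+d/R)\,d^{o(1)}$ labeled questions suffice to match the best of any $e^d$ detectors in classification error or ranking loss (unnormalized AUROC). A lower bound for linear probes matches this up to the factor $d^{o(1)}$. The upper bound also holds for any function of a Gaussian random-effects model. With enough responses, a linear probe on any $D$-dimensional representation can therefore be learned from $D^{\rho+o(1)}$ questions. The proof rests on a Loomis--Whitney inequality for rate--distortion functions. The guarantee is statistical, and we do not give an efficient learner.
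\end{abstract}

\section{Introduction}

Linear probes on the hidden states of an LLM can separate correct answers from hallucinated ones \citep{azaria,orgad}. Moving a probe to a new domain requires labels, and the natural unit of labeling is the question. Once a reference answer is known, one can paraphrase the question, sample many responses, and grade all of them automatically.

\citet{adast} build their transfer method, AdaST, on this kind of data. They count the target budget in questions and generate fifteen responses for each. They report useful detectors from 25 questions, although the hidden states have thousands of coordinates, and they find that adding paraphrases improves AUROC. Their analysis treats independent observations in fixed dimension, so it does not address this gain.

The usual tools do not address it either. Treating each question as one independent example gives a bound of order $D$ questions for a $D$-dimensional probe, however many responses are drawn. The empirical risk really can be misleading until the number of questions is nearly linear in $D$ (Proposition~\ref{prop:erm}). We therefore ask:

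\medskip
\noindent\textit{How many independent labels is one question worth, if nothing is assumed about the representation, the labels, or the form of the detectors?}
\medskip

We answer this for paraphrases that redraw a random fraction $1-\rho$ of the randomness behind a response. For a class of complexity $d$, a question with $R$ responses is worth $\min\{R,d^{1-\rho}\}$ independent labels in the worst case, at fixed accuracy and up to a factor $d^{o(1)}$. In particular, the first $d^{1-\rho}$ responses to a question are essentially as good as fresh questions, even when $\rho$ is close to one.

Our contributions are the following. The upper bounds assume that the process generating unlabeled responses is known.
\begin{enumerate}
\item We prove that, at fixed accuracy, $(d^{\rho}+d/R)\,d^{o(1)}$ questions suffice for agnostic learning of every class of $e^d$ detectors under resampling paraphrases (Theorem~\ref{thm:upper}). The overhead is polylogarithmic for rational $\rho$. The bound extends to linear probes and to convex combinations of source detectors (Corollary~\ref{cor:linear}).
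\item We show that both terms are necessary in the seed model, already for linear probes with noiseless labels (Theorem~\ref{thm:lower}).
\item We prove a restriction inequality for functions of independent variables (Theorem~\ref{thm:restrict}). Roughly, a random function that takes $w$ nats to approximate after a random restriction, with a fraction $\alpha$ of its variables left free, takes at most about $w^{1/\alpha}$ nats to approximate globally.
\end{enumerate}

\subsection{Related Work}

\paragraph{Questions versus Responses.}
For estimating one mean from clustered data, the between-cluster variance limits the benefit of repeated sampling to a constant factor at fixed intraclass correlation \citep{kish}. \citet{miller} applies this to LLM evaluation. Recent work studies question and response budgets for certifying scaling curves \citep{sarkar} and for recalibration \citep{liyang}. We show that for learning over a large class the benefit grows as a power of its complexity.

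\paragraph{Learning from Dependent and Augmented Data.}
Bounds based on dependency graphs reduce the effective sample size to the number of independent groups \citep{ralaivola}. Better rates are known for least squares on trajectories, under a small-ball condition on the features \citep{tu}. Analyses of data augmentation typically assume that the transformation preserves the label, exactly or approximately \citep{chen,yang}. Restriction access \citep{dvir}, random walks \citep{bmos} and membership queries \citep{dkktz} have been used to learn particular classes efficiently. High-arity PAC learning \citep{highar} characterizes learnability from product arrays. We know of no earlier bound that is sublinear in $d$ for all classes and all label functions, given independent groups of correlated examples.

\paragraph{Multi-Source Transfer.}
The combination of source predictors was formalized by \citet{mansour}, and optimal aggregation rates for independent observations are due to \citet{tsybakov}. AdaST learns convex weights by cross-fitting. Corollary~\ref{cor:linear} and Theorem~\ref{thm:lower} give the number of questions that choosing such weights for fixed source detectors requires under AUROC.

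\paragraph{Sources of the Technique.}
Theorem~\ref{thm:restrict} is modeled on the inequalities of Loomis--Whitney \citep{lw} and Shearer \citep{shearer}. Its case $\alpha=1/2$ is a form of the row-and-column argument for product codes (see, e.g., \citep{bss}). Bounding prediction error by information gain goes back to \citet{hks}. Choosing a time at which the gain is small is the pinning argument of \citep{montanari,rt}. Conditionally independent copies are a standard device in information inequalities \citep{zy}. The lower bound uses the tribes construction \citep{tribes}.

\section{Method}

This section describes how questions are sampled, how detectors are scored, and which learner we analyze.

\subsection{Paraphrase-Based Sampling}

A response is a point $x=\varphi(\xi)$ of a space $\cX$, where $\xi$ is a latent vector and $\varphi$ is any measurable map. One may take $x$ to be the text, a hidden state, or $\xi$ itself. All spaces are standard Borel. We consider two \emph{designs} with \emph{overlap} $\rho\in(0,1)$.
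\begin{itemize}
\item \textbf{Seed design.} The seeds $\xi_1,\dots,\xi_M$ are independent, with arbitrary laws. A question keeps each index independently with probability $\rho$ and draws the kept seeds once. Each response draws the other seeds afresh.
\item \textbf{Gaussian design.} Here $\xi=\sqrt\rho\,c+\sqrt{1-\rho}\,z$ with independent $c,z\sim\mathcal N(0,I_M)$. A question draws $c$ once, and each response draws $z$ afresh.
\end{itemize}
Let $\mu$ be the marginal law of $x$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The data consist of $n$ independent questions with $R$ labeled responses each. Given the responses, the labels are independent with $\Pr(y=1\mid x)=\eta(x)$. The measurable function $\eta:\cX\to[0,1]$ is unknown and arbitrary, so paraphrasing may change the label.

The learner knows the design, including $\varphi$. This idealizes a setting in which the model is open and unlabeled prompts are plentiful, while reference answers are scarce.

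\subsection{Detectors and Regret}

Each detector $f$ in a class $\cC$ has a value
\begin{equation}\label{eq:value}
V_\eta(f)=c_f+\langle\eta,g_f\rangle,
\end{equation}
where $c_f\in\mathbb R$ and $g_f:\cX\to[-1,1]$ are known. Its \emph{regret} is $\sup_{f'\in\cC}V_\eta(f')-V_\eta(f)$. Every loss $\ell(f(x),y)\in[0,1]$ is covered by taking $c_f=-\E\,\ell(f(x),0)$ and $g_f=\ell(f,0)-\ell(f,1)$.

AUROC is covered too. Let $(x,y)$ and $(x',y')$ be responses to two independent questions (the \emph{pooled} case) or to one question (the \emph{within-question} case). The \emph{ranking loss} of a real-valued score $f$ is
\[
L_\eta(f)=\tfrac12\,\E\big[y(1-y')\big(1-\sgn(f(x)-f(x'))\big)\big]
=\E[y(1-y')]\,\big(1-\mathrm{AUROC}(f)\big).
\]
The pair is exchangeable, so $\E[yy'\sgn(f(x)-f(x'))]=0$. Hence
\[
L_\eta(f)=\tfrac12\E[y(1-y')]-\langle\eta,g_f\rangle,
\qquad g_f(x)=\tfrac12\E\big[\sgn(f(x)-f(x'))\mid x\big].
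\]
The first term does not depend on $f$, so excess ranking loss is regret in the above sense. Dividing it by $\E[y(1-y')]$ gives the shortfall in AUROC.

\subsection{The Learner}

Given a prior on $\eta$, the learner computes the posterior mean $\bar\eta$ and returns a maximizer of $V_{\bar\eta}$. This rule does not use the grouping of responses into questions. We bound its regret for every finitely supported prior. The minimax theorem then supplies one randomized learner with the same bound for every $\eta$. That step is not constructive.

\section{Minimax Analysis}

\subsection{Risk Analysis}

Logarithms are natural unless a base is shown, and information is measured in nats.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $1\le b<k$ be integers and $\bar\rho=1-b/k$. There is a constant $C$, depending only on $k$, with the following property. Take a known seed or Gaussian design with overlap $\rho\le\bar\rho$, and a class with $|\cC|\le e^d$ and values as in \eqref{eq:value}. Let $d\ge2$, $R\ge1$ and $0<\varepsilon\le1/2$. If
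\begin{equation}\label{eq:n}
n\ \ge\ C\log^{C}\!\Big(\frac d\varepsilon\Big)
\left(\frac{d^{\bar\rho}}{\varepsilon^{2+2\bar\rho}}+\frac{d}{R\,\varepsilon^{2}}\right),
\end{equation}
then some randomized learner returns a member of $\cC$ with expected regret at most $\varepsilon$ for every $\eta$.
\end{theorem}

The bound does not involve $M$, $\varphi$ or the laws of the seeds. Its second term is, up to logarithms, the usual requirement for $nR$ independent labels. For rational $\rho$ we may take $\bar\rho=\rho$. Otherwise $\bar\rho$ can be taken arbitrarily close to $\rho$.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $\rho\in(0,1)$ and integer $d\ge2$ there are a seed design with overlap $\rho$ and a representation $h:\cX\to\mathbb R^d$ with the following properties. Each $\eta_\theta=\theta^\top h$, for $\theta\in\{0,1\}^d$, takes values in $\{0,1\}$. If
\[
n\le\tfrac17\max\{d^{\rho},\,d/R\},
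\]
then, on average over uniform $\theta$, every learner has expected classification error at least $1/8$ and expected pooled ranking loss at least $1/250$. The learner may return any classifier or score. For a suitable Gaussian design the same conclusion holds when $n\le d/(7R)$.
\end{theorem}

The probe $\theta^\top h$ has zero loss, so these are lower bounds on regret. Thus, for fixed $\rho$ and fixed $\varepsilon<1/250$, the worst-case number of questions over seed designs is
\[
(d^{\rho}+d/R)\,d^{o(1)}.
\]
For Gaussian designs the two theorems match when $R\le d^{1-\rho}$. We do not claim that the power of $\varepsilon$ in the first term of \eqref{eq:n} is optimal. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{The Restriction Inequality}

For $\alpha\in[0,1]$, an \emph{$\alpha$-fiber} is a question drawn from the same design with overlap $1-\alpha$. So $\alpha$ is the fraction of randomness left free. We use one letter $F$ for the data fixed by the question and for the resulting law of $x$, and we write $\|\cdot\|_F$ for the norm of $L^2(F)$. The $1$-fiber is $\mu$.

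Let $\cK$ be the convex hull of finitely many measurable functions $\cX\to[0,1]$. Let $Z$ and $\cD$ be random variables, and let $s=s(Z,\cD)$ be a random element of $\cK$. We think of $\cD$ as known and of $Z$ as hidden. Draw an $\alpha$-fiber $F$ independently of $(Z,\cD)$. An \emph{estimate} is a random $\hat s\in\cK$ produced from $(Z,\cD,F)$ by a Markov kernel. Define
\[
\cR_\alpha(\delta)=\inf\big\{I(Z;\hat s\mid\cD,F):\ \E\|s-\hat s\|_F^2\le\delta\big\},
\qquad
u_\alpha(\delta)=1+\frac{\cR_\alpha(\delta)}{\delta}.
\]
Thus $\cR_\alpha$ is the rate--distortion function of $s$ on a random fiber. Both quantities are nonincreasing in $\delta$.

\begin{theorem}[Restriction inequality]\label{thm:restrict}
Consider a seed or Gaussian design. Let $\alpha=b/k$ with integers $1\le b<k$, and let $\delta>0$. Suppose that $u_\beta(\delta)\le U$ for all $\beta\in[0,1]$, where $U\ge4$. Then
\[
u_1(\Lambda\delta)\le 2^{k^2}\,u_\alpha(\delta)^{1/\alpha},
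\qquad \Lambda=(2\log_2U)^{2k(k+1)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:restrict}. To see the idea for $\alpha=1/2$, split the seeds at random into two halves and view $s$ as a matrix. Its rows and columns are both $1/2$-fibers. If a row takes $w$ nats to describe, then about $w/\delta$ of its entries determine it approximately. Describing $w/\delta$ columns supplies that many entries in every row, at a total cost of $w^2/\delta$ nats.

Theorem~\ref{thm:upper} follows by repeated compression. Suppose that $d$ nats of relevant information are unknown. Among the next $n$ questions, one must reveal at most $d/n$ of them. The unknown signal is then cheap to describe on a fiber. By Theorem~\ref{thm:restrict}, it can be re-encoded globally with about $(d/n)^{1/(1-\rho)}$ nats. This is below $d/2$ once $n$ is somewhat larger than $d^\rho$. After logarithmically many rounds, almost nothing relevant remains unknown.

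\section{Further Analysis}

\paragraph{Linear probes and source detectors.}
A covering argument extends Theorem~\ref{thm:upper} to the classes used in practice.

\begin{corollary}\label{cor:linear}
Take a known design as in Theorem~\ref{thm:upper}, any measurable $h:\cX\to\mathbb R^D$, and any nonempty $\mathcal V\subseteq\mathbb R^D$. Then Theorem~\ref{thm:upper} holds with $d=O(D\log(1/\varepsilon))$ for the scores $\{v^\top h:v\in\mathcal V\}$ under pooled or within-question ranking loss. It also holds for their thresholded versions under classification error.
\end{corollary}

If $h$ is a hidden state and $\mathcal V=\mathbb R^D$, the learner competes with every linear probe. If $h$ lists the scores of $S$ fixed source detectors and $\mathcal V$ is the simplex, the learner returns convex weights that compete with the best convex weights. At fixed accuracy this takes $(S^{\rho}+S/R)\,S^{o(1)}$ target questions. Theorem~\ref{thm:lower} shows that this is optimal for pooled ranking loss over seed designs, because the weights $\theta/\|\theta\|_1$ rank perfectly there.

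\paragraph{The gain does not come from uniform convergence.}
A probe can fit every response by exploiting which questions happened to be drawn.

\begin{proposition}\label{prop:erm}
Take the Gaussian design with $x=\xi\in\mathbb R^D$ and $\eta\equiv0$, and let $n\le D/16$. With probability at least $1-e^{-D/32}-nR\,e^{-\rho D/(8n)}$, some linear classifier has training error $0$ and true error $1/2$.
\end{proposition}

So when $R$ is polynomial in $D$, an empirical risk minimizer can fail until $n$ is of order $D/\log D$. Both statements above are proved in Appendix~\ref{app:further}.

\paragraph{Role of the resampling assumption.}
Every seed must have some chance of being redrawn. Suppose instead that one seed is always kept, that it is uniform on $d$ values, and that each value has its own unknown label. A question then reveals one of the $d$ labels, and order $d$ questions are necessary. Our upper bound therefore does not cover designs that always share a fixed prefix. Whether real paraphrases behave like a design with $\rho$ bounded away from one is an empirical matter.

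\section{Conclusion}

Under a known seed-resampling design and at fixed accuracy, the worst-case number of labeled questions for a class of complexity $d$ is $d^\rho+d/R$, up to a factor $d^{o(1)}$. The upper bound needs no assumption on the representation or the labels. Its constants are too large to certify a budget such as 25 questions. The main open problems are an efficient learner for linear probes, the optimal dependence on $\varepsilon$, and the rate for Gaussian designs when $R>d^{1-\rho}$.

\appendix

\section{Additional Lemmas}

We use the chain rule and the data processing inequality freely.

\begin{lemma}[Information bounds]\label{lem:info}\leavevmode
\begin{enumerate}
\item[(a)] If $W\in[0,1]$, then $\E\big(\E[W\mid Z,\cS]-\E[W\mid\cS]\big)^2\le\frac12I(Z;W\mid\cS)$.
\item[(b)] If $W_1,\dots,W_L$ are independent given $(Z,\cS)$, then $I(Z;W_1,\dots,W_L\mid\cS)\le\sum_iI(Z;W_i\mid\cS)$.
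\item[(c)] If $\omega$ is independent of $Z$ given $\cS$, then $I(Z;W\mid\cS)\le I(Z;W\mid\cS,\omega)$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
The means of two laws on $[0,1]$ differ by at most their total variation distance, so (a) is Pinsker's inequality. For (b), apply the chain rule and
\[
I(Z;W_i\mid\cS,W_{<i})\le I(Z,W_{<i};W_i\mid\cS)=I(Z;W_i\mid\cS).
\]
For (c), note that $I(Z;W\mid\cS)\le I(Z;W,\omega\mid\cS)=I(Z;W\mid\cS,\omega)$. \qed

\medskip
The next lemma contains the only structural properties of the designs that the upper bound uses.

\begin{lemma}[Refining and splitting fibers]\label{lem:fiber}
Let $F$ be an $\alpha$-fiber.
\begin{enumerate}
\item[(a)] For $\alpha'\le\alpha$, it can be coupled with an $\alpha'$-fiber $F'$ whose law of $x$ averages to $F$, given $F$. Consequently $\cR_{\alpha'}\le\cR_\alpha$.
\item[(b)] For each integer $j\ge2$ there is an auxiliary variable $\omega$ such that, given $(F,\omega)$, a draw from $F$ is a function of independent blocks $X_1,\dots,X_j$. For each $l$, fixing $X_l$ at a random value gives a fiber whose unconditional law is that of an $\alpha(1-1/j)$-fiber.
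\end{enumerate}
\end{lemma}

\paragraph{Proof.}
In the seed design, obtain $F'$ by fixing each free seed independently with probability $1-\alpha'/\alpha$. For (b), let $\omega$ assign each free seed to one of $j$ blocks, independently and uniformly. In the Gaussian design the free part of $\xi$ is $\mathcal N(0,\alpha I)$. Write it as a sum of independent Gaussians with variances $\alpha'$ and $\alpha-\alpha'$ for (a), and with $j$ equal variances for (b).

To compare the rates, given $F'$ draw $F$ from its conditional law and use an estimate for $F$. The mean squared error is unchanged, because $F'$ averages to $F$ and is independent of $(Z,\cD,\hat s)$ given $F$. The information does not increase, by Lemma~\ref{lem:info}(c). \qed

\section{Proof of Theorem~\ref{thm:restrict}}\label{app:restrict}

\subsection{Reconstruction from Slices}

\begin{lemma}\label{lem:slice}
Let $j\ge2$ be an integer, $\beta\in(0,1]$ and $\beta'=\beta(1-1/j)$. For every $\delta>0$,
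\[
u_\beta(4^{j+1}\delta)\le u_\beta(\delta)^{1/j}\,u_{\beta'}(\delta).
\]
\end{lemma}

\paragraph{Proof.}
We may assume that the right side is finite. Put $u=u_\beta(\delta)$ and $m=\lceil u^{1/j}\rceil\le2u^{1/j}$. Fix $w>\cR_{\beta'}(\delta)$, and fix a kernel that estimates $s$ on a $\beta'$-fiber with error at most $\delta$ and information at most $w$.

\emph{The estimate.} Let $F$ be a $\beta$-fiber, split into $j$ blocks by Lemma~\ref{lem:fiber}(b). Put $\cS_0=(\cD,F,\omega)$. For each $l\le j$ and $i\le m$, draw an independent copy $X_l^i$ of block $l$. Fixing that block at $X_l^i$ gives a $\beta'$-fiber, which we call a slice. Apply the kernel to this slice, with fresh randomness, to obtain $\hat s_l^i$. Write $W_l^i=(X_l^i,\hat s_l^i)$. Given $(Z,\cS_0)$, the $W_l^i$ are independent, and for each $l$ they are identically distributed. Define
\[
\hat s=\E\big[s\mid\cS_0,(W_l^i)_{l,i}\big]\in\cK .
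\]
Condition on $\omega$ and on all the $X_l^i$ using Lemma~\ref{lem:info}(c), and then apply Lemma~\ref{lem:info}(b). This gives
\begin{equation}\label{eq:cost}
I(Z;\hat s\mid\cD,F)\le jmw .
\end{equation}
We must show that $\E\|s-\hat s\|_F^2\le4^{j+1}\delta$.

\emph{Descent to a test point.} Draw fresh blocks $X_1^*,\dots,X_j^*$, and let $x^*$ be the response they determine. Let $F_l$ be $F$ with its first $l$ blocks fixed at these values. Then $F_0=F$, and $F_j$ is the point mass at $x^*$. Write $|g|_l=(\E\|g\|_{F_l}^2)^{1/2}$, which satisfies the triangle inequality.

We construct deterministic indices $i_1,\dots,i_j\le m$, side information
\[
\cS_l=\big(\cS_{l-1},\,W_l^1,\dots,W_l^{i_l-1},\,X_l^*\big),
\]
and random functions $v_0,\dots,v_j\in\cK$. Each $v_l$ is generated from $(Z,\cS_l)$ and private randomness, and satisfies
\begin{equation}\label{eq:ind}
I(Z;v_l\mid\cS_l)\le\frac{\delta u}{m^l},
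\qquad
|s-v_l|_l\le(2^{l+1}-1)\sqrt\delta .
\end{equation}
Since $\delta u>\cR_\beta(\delta)$, the definition of $\cR_\beta$ supplies $v_0$.

Suppose that $v=v_{l-1}$ has been constructed. Given $(Z,\cS_{l-1})$, it is independent of $W_l^1,\dots,W_l^m$. Therefore
\[
\sum_{i=1}^mI\big(v;W_l^i\mid\cS_{l-1},W_l^{<i}\big)
=I\big(v;W_l^1,\dots,W_l^m\mid\cS_{l-1}\big)
\le I(v;Z\mid\cS_{l-1})\le\frac{\delta u}{m^{l-1}} .
\]
Let $i_l$ index a term that is at most $\delta u/m^l$. Apply the kernel to the slice of $F$ on which only block $l$ is fixed, at $X_l^*$, and call the result $\hat s^*$. Replacing $W_l^{i_l}$ by $(X_l^*,\hat s^*)$ does not change its joint law with $(v,\cS_{l-1},W_l^{<i_l})$. Hence
\[
I(v;\hat s^*\mid\cS_l)\le\delta u/m^l .
\]

Draw $v_l$ from the conditional law of $\hat s^*$ given $(v,\cS_l)$, using fresh randomness. Then $(v,v_l,\cS_l)$ has the same law as $(v,\hat s^*,\cS_l)$, and $Z\to v\to v_l$ is a Markov chain given $\cS_l$. It follows that
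\[
I(Z;v_l\mid\cS_l)\le I(v;v_l\mid\cS_l)=I(v;\hat s^*\mid\cS_l),
\]
which is the first part of \eqref{eq:ind}. Since $\cS_l$ determines $F_l$, the same equality of laws gives
\[
|s-v_l|_l\le|s-v|_l+|v-\hat s^*|_l\le2|s-v|_l+|s-\hat s^*|_l .
\]
Given $(F,\omega)$, the block $X_l^*$ is independent of $(Z,v,\cS_{l-1})$. Averaging over it gives $|s-v|_l=|s-v|_{l-1}$. Likewise $X_1^*,\dots,X_{l-1}^*$ are independent of $(Z,\cD,X_l^*,\hat s^*)$ given $(F,\omega)$. Averaging over them shows that $|s-\hat s^*|_l^2$ is the error of the kernel on a slice, which is at most $\delta$. This proves the second part of \eqref{eq:ind}.

\emph{Prediction at the test point.} At $l=j$ the information in \eqref{eq:ind} is at most $\delta$. The point $x^*$ is determined by $\cS_j$, and $s(x^*)$ is determined by $(Z,\cS_j)$. Jensen's inequality and Lemma~\ref{lem:info}(a) give
\begin{align*}
\E\big(s(x^*)-\E[v_j(x^*)\mid Z,\cS_j]\big)^2&\le(2^{j+1}-1)^2\delta,\\
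\E\big(\E[v_j(x^*)\mid Z,\cS_j]-\E[v_j(x^*)\mid\cS_j]\big)^2&\le\delta .
\end{align*}
So some function of $\cS_j$ predicts $s(x^*)$ with mean squared error at most $4^{j+1}\delta$.

Now $\cS_j$ is a function of $\cS_0$, the $W_l^i$ and the test blocks. Given $(F,\omega)$, the test blocks are independent of $Z$, $\cD$ and the $W_l^i$. The best predictor of $s(x^*)$ from all these observed variables is therefore $\hat s(x^*)$. Thus $\E\|s-\hat s\|_F^2\le4^{j+1}\delta$.

Finally, let $w\downarrow\cR_{\beta'}(\delta)$ in \eqref{eq:cost}. Since $u\ge1$,
\[
u_\beta(4^{j+1}\delta)\le1+\frac{2j}{4^{j+1}}\,u^{1/j}\big(u_{\beta'}(\delta)-1\big)\le u^{1/j}\,u_{\beta'}(\delta).
\]
This is the claim. \qed

\subsection{Iteration}

Put $T=\lceil\log_2\log_2U\rceil$, so that $U^{2^{-T}}\le2$ and $2^T\le2\log_2U$. Fix $j\in\{b+1,\dots,k\}$ and $\delta'\ge\delta$. Write $a_t=u_{j/k}(4^{(j+1)t}\delta')$. Lemma~\ref{lem:slice} with $\beta=j/k$, together with monotonicity in $\delta$, gives
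\[
a_{t+1}\le a_t^{1/j}\,u_{(j-1)/k}(\delta').
\]
Since $a_0\le U$ and $j\ge2$, we obtain $a_T\le2\,u_{(j-1)/k}(\delta')^{j/(j-1)}$. With $\lambda=(2\log_2U)^{2(k+1)}\ge4^{(j+1)T}$, this implies
\[
u_{j/k}(\lambda\delta')^{1/j}\le2\,u_{(j-1)/k}(\delta')^{1/(j-1)} .
\]
Apply this for $j=b+1,\dots,k$ in turn. Since $\lambda^{k-b}\le\Lambda$, we get $u_1(\Lambda\delta)^{1/k}\le2^k\,u_{b/k}(\delta)^{1/b}$. Raising both sides to the power $k$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Reduction to a Prior}

We use the following case of Fan's theorem \citep{fan}. Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be convex. If a real function on $\mathcal A\times\mathcal B$ is affine in each argument and continuous in the first, then $\min_{\mathcal A}\sup_{\mathcal B}=\sup_{\mathcal B}\min_{\mathcal A}$.

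Let $P_0$ be the law of the labeled sample when $\eta\equiv1/2$. Under any $\eta$, the sample has a density bounded by $2^{nR}$ with respect to $P_0$. A randomized learner maps samples to probability vectors on $\cC$. These maps form a convex, weak$^*$ compact subset of $L^\infty(P_0;\mathbb R^{\cC})$, on which expected regret is affine and weak$^*$ continuous. Take $\mathcal B$ to be the set of finitely supported priors on $\eta$. It then suffices to bound the regret of the Bayes rule for each such prior.

Fix a prior, and let $\cK$ be the convex hull of its support. Let $q_t$ be the record of the $t$th question, consisting of its fiber and its labeled responses. Put $\cD_t=(q_1,\dots,q_t)$. Including the fibers does not change the posterior of $\eta$, because the joint law of fibers and responses does not depend on $\eta$.

Define $\Phi(p)=\max_fV_p(f)$. This function is convex and $1$-Lipschitz for $\|\cdot\|$. The regret of the Bayes rule is
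\begin{equation}\label{eq:bayes}
\E\,\Phi(\eta)-\E\,\Phi(\E[\eta\mid\cD_n]).
\end{equation}

Call a random variable $Z$ a \emph{hint of cost $K$ at time $t$} if it is independent of $q_{t+1},q_{t+2},\dots$ given $(\eta,\cD_t)$, and $I(Z;\eta\mid\cD_t)\le K$. Put
\[
\Val(Z,t)=\E\,\Phi(\E[\eta\mid Z,\cD_t]).
\]
For $t'\ge t$, the chain rule gives
\begin{equation}\label{eq:chain}
I(Z;\eta\mid\cD_t)=\sum_{i=t}^{t'-1}I(Z;q_{i+1}\mid\cD_i)+I(Z;\eta\mid\cD_{t'}).
\end{equation}
So $Z$ remains a hint of cost $K$ at time $t'$. By Jensen's inequality, $\Val(Z,t')\ge\Val(Z,t)$.

Let $f^\star$ maximize $V_\eta$, with ties broken in a fixed way. It is a hint of cost $d$ at time $0$. Since $V_p$ is affine in $p$,
\begin{equation}\label{eq:start}
\Val(f^\star,0)\ge\E\,V_{\E[\eta\mid f^\star]}(f^\star)=\E\,V_\eta(f^\star)=\E\,\Phi(\eta).
\end{equation}

\subsection{Halving the Cost of a Hint}

Let $\delta\in(0,1)$, to be chosen below, and let $\alpha=b/k=1-\bar\rho$. Put $U=1+2d/\delta^2$, and let $\Lambda$ be as in Theorem~\ref{thm:restrict}. Define
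\[
A=2^{k^2+1}\Lambda,
\qquad
n_0=\Big\lceil\frac{4A\,d^{\bar\rho}}{\delta^{1+\bar\rho}}+\frac{d}{R\delta}\Big\rceil .
\]

\begin{lemma}\label{lem:halve}
Let $Z$ be a hint of cost $K$ at time $t$, where $2^kA\delta\le K\le d$. Then there are a time $t'\in[t,t+n_0)$ and a hint $Z'$ of cost $K/2$ at time $t'$ such that
\[
\Val(Z',t')\ge\Val(Z,t)-\sqrt{\Lambda\delta}.
\]
\end{lemma}

\paragraph{Proof.}
Put $w=K/n_0$, so that $w\le R\delta$. By \eqref{eq:chain}, some deterministic $t'\in[t,t+n_0)$ satisfies $I(Z;q_{t'+1}\mid\cD_{t'})\le w$. Write $\cD=\cD_{t'}$ and $s=\E[\eta\mid Z,\cD]$. We bound the rate--distortion functions of $s$. Let $L=\lceil1/\delta\rceil\le2/\delta$.

\emph{A crude bound on every fiber.} Draw $L$ independent functions from the law of $\eta$ given $(Z,\cD)$, and average them. At each $x$, this estimate of $s(x)$ has mean squared error at most $1/(4L)\le\delta$. Its information is at most $LK$ by Lemma~\ref{lem:info}(b). Hence $u_\beta(\delta)\le U$ for all $\beta$.

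\emph{A sharper bound on a question.} Write $q_{t'+1}=(F,(x_r,y_r)_{r\le R})$. The $(1-\rho)$-fiber $F$ is independent of $(\eta,Z,\cD)$. Given $F$, each $x_r$ is independent of these variables and of the earlier labeled responses. The chain rule therefore gives an $r\le R$ such that, with $Y=(x_i,y_i)_{i<r}$,
\[
I(Z;y_r\mid\cD,F,Y,x_r)\le w/R\le\delta,
\qquad
I(Z;Y\mid\cD,F)\le w .
\]
Let $p=\E[\eta\mid\cD,F,Y]$ and $\tilde p=\E[\eta\mid Z,\cD,F,Y]$. Their values at $x_r$ are the conditional means of $y_r$ without and with $Z$. Lemma~\ref{lem:info}(a) gives $\E\|p-\tilde p\|_F^2\le\delta/2$. Since $\E[\tilde p\mid Z,\cD,F]=s$, Jensen's inequality yields
\[
\E\big\|\E[p\mid Z,\cD,F]-s\big\|_F^2\le\delta/2 .
\]
Draw $L$ independent copies of $Y$ from its law given $(Z,\cD,F)$, and average the corresponding copies of $p$. The resulting estimate has error at most $\delta/2+1/(4L)\le\delta$. Its information is at most $Lw$ by Lemma~\ref{lem:info}(b). Since $\alpha\le1-\rho$, Lemma~\ref{lem:fiber}(a) gives
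\[
u_\alpha(\delta)\le u_{1-\rho}(\delta)\le1+\frac{2K}{n_0\delta^2}.
\]

Each of the two terms on the right is at most $\frac12(K/(A\delta))^\alpha$. For the first, this holds because $K/(A\delta)\ge2^k$ and $\alpha\ge1/k$. For the second, use $K\le d$, $A\ge1$ and the choice of $n_0$:
\[
\frac{2K}{n_0\delta^2}\le\frac{K}{2A\,d^{\bar\rho}\,\delta^{\alpha}}\le\frac{K^\alpha}{2A^\alpha\delta^\alpha}.
\]
Thus $u_\alpha(\delta)^{1/\alpha}\le K/(A\delta)$.

\emph{The new hint.} Theorem~\ref{thm:restrict} now gives
\[
\cR_1(\Lambda\delta)<\Lambda\delta\,u_1(\Lambda\delta)\le2^{k^2}\Lambda\delta\cdot\frac{K}{A\delta}=\frac K2 .
\]
So there is an estimate $Z'$, generated from $(Z,\cD)$ with fresh randomness, such that $\E\|s-Z'\|^2\le\Lambda\delta$ and $I(Z;Z'\mid\cD)\le K/2$. It inherits from $Z$ the conditional independence from later questions. By data processing, it is a hint of cost $K/2$ at time $t'$.

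Moreover, $\E[\eta\mid Z',\cD]=\E[s\mid Z',\cD]$. This conditional mean approximates $s$ at least as well in mean square as $Z'$ does. Since $\Phi$ is $1$-Lipschitz,
\[
\Val(Z',t')\ge\E\,\Phi(s)-\sqrt{\Lambda\delta}=\Val(Z,t')-\sqrt{\Lambda\delta}.
\]
The lemma follows from $\Val(Z,t')\ge\Val(Z,t)$. \qed

\subsection{Removing the Hint}

Start from $f^\star$ and apply Lemma~\ref{lem:halve} until the cost falls below $2^kA\delta$. This takes at most $N=\lceil\log_2(d/\delta)\rceil$ steps. It ends with a hint $Z$ at a time $t\le Nn_0$. Applying Lemma~\ref{lem:info}(a) to $\eta(x)$ for each $x$ gives
\[
\E\big\|\E[\eta\mid Z,\cD_t]-\E[\eta\mid\cD_t]\big\|^2\le2^kA\delta .
\]
Dropping the last hint therefore lowers the value by at most $\sqrt{2^kA\delta}$, and further questions cannot lower it. By \eqref{eq:start}, for $n\ge Nn_0$ the regret \eqref{eq:bayes} is at most
\[
N\sqrt{\Lambda\delta}+\sqrt{2^kA\delta}.
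\]

Each of $N$, $\Lambda$ and $A$ is at most $C_1\log^{C_1}(2d/\delta)$, where $C_1$ depends only on $k$. The regret is thus at most $\varepsilon$ if we take
\[
\delta=\frac{\varepsilon^2}{C_2\log^{C_2}(d/\varepsilon)}
\]
with $C_2$ large enough in terms of $k$. For this $\delta$, the number $Nn_0$ is at most the right side of \eqref{eq:n}, for a suitable $C$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $m=\lceil\log^2d\rceil$ and $p=1-d^{-1/m}$. The inequality $1-e^{-t}\ge t-t^2/2$ gives $mp\ge\log d-1/2$. Take $d$ groups of $m$ independent Bernoulli$(p)$ seeds, and let $x=\xi$. Each group is all zero with probability $1/d$.

Let $B_j$ be the event that group $j$ is all zero and no other group is. These events are disjoint, and
\[
\mu(B_j)=\frac1d\Big(1-\frac1d\Big)^{d-1}\ge\frac1{ed}.
\]
Put $h=(\mathbf 1_{B_1},\dots,\mathbf 1_{B_d})$. Then $\eta_\theta$ equals $\theta_j$ on $B_j$ and vanishes elsewhere.

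Say that $j$ is \emph{seen} if some training response lies in $B_j$. A question can produce such a response only if none of its kept seeds in group $j$ equals one. This has probability
\[
(1-\rho p)^m\le e^{-\rho mp}\le\sqrt e\,d^{-\rho}.
\]
By a union bound over its responses, a question also reaches $B_j$ with probability at most $R/d$. Under the hypothesis on $n$,
\[
\Pr(j\text{ is seen})\le n\min\{\sqrt e\,d^{-\rho},\,R/d\}\le\sqrt e/7<1/4 .
\]
Given the data and the learner's randomness, the unseen bits $\theta_j$ are independent fair coins. The expected classification error is therefore at least $\frac1e\cdot\frac34\cdot\frac12>\frac18$.

For ranking loss, fix $j\ne j'$. Both are unseen with probability at least $1/2$. On that event, each of the label pairs $(1,0)$ and $(0,1)$ has probability $1/4$, independently of the returned score. For $x\in B_j$ and $x'\in B_{j'}$, the misranking penalties under these two label pairs sum to one. The expected pooled ranking loss is thus at least
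\[
\binom d2\cdot\frac1{(ed)^2}\cdot\frac12\cdot\frac14\ge\frac1{32e^2}>\frac1{250}.
\]

For the Gaussian design, take $M=1$ and $x=\xi$, and let $B_1,\dots,B_d$ be disjoint intervals of probability $1/d$. The bound $nR/d$ on the probability of being seen still holds, and the rest of the argument is unchanged. \qed

\section{Proofs for the Further Analysis}\label{app:further}

\paragraph{Proof of Corollary~\ref{cor:linear}.}
Under any probability measure, a class of sets of VC dimension $D$ has an $\varepsilon$-net in $L^1$ of logarithmic size $O(D\log(1/\varepsilon))$ \citep{haussler}. This applies directly to thresholded linear scores, whose VC dimension is at most $D+1$.

For ranking, $\sgn(v^\top(h(x)-h(x')))$ is the difference of two halfspace indicators in the variable $h(x)-h(x')$. Cover each indicator under the law of the pair $(x,x')$, and choose one member of $\mathcal V$ from each nonempty cell of the product cover. This gives a subclass of logarithmic size $O(D\log(1/\varepsilon))$ that approximates every comparison function within $\varepsilon$ in $L^1$. It therefore approximates every ranking loss within $\varepsilon/2$, for all $\eta$.

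The net depends only on the design. Apply Theorem~\ref{thm:upper} to it, and rescale $\varepsilon$ by a constant. \qed

\paragraph{Proof of Proposition~\ref{prop:erm}.}
Let $G$ be the $n\times D$ matrix whose rows are the question centers $c_i$. Its least singular value is at least $\sqrt D-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ \citep{ds}. Taking $t=\sqrt D/4$ shows that it is at least $\sqrt D/2$, except with probability $e^{-D/32}$.

On this event, the least-norm solution of $Gv=\mathbf 1$ has $\|v\|_2^2\le4n/D$. Given $G$, each training response satisfies $v^\top x\sim\mathcal N(\sqrt\rho,(1-\rho)\|v\|_2^2)$. This is negative with probability at most $e^{-\rho D/(8n)}$. By a union bound, the classifier $\mathbf 1\{v^\top x<0\}$ predicts $0$ on all $nR$ responses with the stated probability. Under $\mu=\mathcal N(0,I_D)$, it predicts $1$ with probability $1/2$. \qed

\end{document}
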